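# A Short Proof that Cyclic Causal Discovery is Sound and d-separation Complete

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper concerns Richardson's Cyclic Causal Discovery (CCD) algorithm. Its input is a d-separation oracle for a finite directed graph, which may contain cycles but has no latent variables. Richardson showed that the output describes the graph correctly, and that, with the order of search fixed, two graphs give the same output exactly when they have the same d-separation relations. His proof of the second result depends on his Cyclic Equivalence Theorem, which has a long proof of its own.

I give a self-contained proof of both results, for the unmodified algorithm, which uses no characterization of equivalence. The main step shows that the algorithm orients the edges on the boundary of certain sets of descendants, apart from exceptions that can be read from the output. Completeness then follows by examining one shortest path in a moral graph.

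## §1 Directed Graphs and d-separation

### §1.1 Graphs

A linear structural equation model with independent errors can be represented by a directed graph, in which feedback appears as a cycle. Spirtes (1995) showed that the conditional independencies linearly entailed by the graph are exactly its d-separation relations. The questions considered here are therefore purely graphical.

All graphs have the same finite vertex set **V**. No vertex is its own parent, but X→Y and Y→X may both be present.

**Definition: Ancestors, Descendants, Components**

An(·) and De(·) denote the sets of ancestors and descendants of the listed vertices and sets. Each vertex is its own ancestor and descendant. A set **W** is *ancestral* if An(**W**) = **W**. Two vertices are in the same *component* if each is an ancestor of the other. CD(A,C) is the set of all descendants of common children of A and C.

**Definition: d-connection**

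Let X and Y be distinct vertices outside **S**. A walk between them may use edges in either direction. An interior occurrence of a vertex is a *collider* if both of its edges point into it. The walk *d-connects* X and Y given **S** if its colliders lie in An(**S**) and its other interior occurrences lie outside **S**. If there is no such walk, **S** *d-separates* X and Y. Two sets are d-separated when every pair of vertices, one from each, is d-separated.

Forbidding repeated vertices or edges gives the same relation. Indeed, cut out the part of a d-connecting walk between two occurrences of a vertex. If this leaves a non-collider, one of the two occurrences was a non-collider. If it leaves a collider, that vertex is an ancestor of a collider on the part removed.

### §1.2 Moral Graphs

**Definition: Moral Graph**

For ancestral **W**, M(**W**) is the undirected graph on **W** in which two distinct vertices are *joined* if one is a parent of the other or they have a common child in **W**. If **W** ⊆ **W**′, then M(**W**) is a subgraph of M(**W**′).

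**Definition: p-adjacent, Unshielded**

X and Y are *p-adjacent* if they are joined in M(An(X,Y)). That is, one is a parent of the other, or they have a common child that is an ancestor of one of them. A triple ⟨A,B,C⟩ of distinct vertices is *unshielded* if B is p-adjacent to both A and C, while A and C are not p-adjacent.

## §2 Discovery

### §2.1 The Discovery Problem

A *d-separation oracle* for G reports whether a given set d-separates a given pair of vertices in G. Graphs with the same oracle are *d-separation equivalent*, and **Equiv**(G) denotes the class of G. The problem is to identify this class, and features shared by its members, by consulting the oracle.

### §2.2 Partial Ancestral Graphs

The output is a graph Ψ on **V** in which each end of an edge carries a circle, a tail or an arrowhead. In Ψ, X→Y denotes a tail at X and an arrowhead at Y. A triple may also be underlined, or given a dotted underline ("dotted" for short).

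**Definition: Partial Ancestral Graph (PAG)**

Ψ is a *PAG for* G if the following hold in every member of **Equiv**(G):

(i) Ψ has an edge between X and Y exactly when no set d-separates them.

(ii) A tail at X on this edge implies X ∈ An(Y).

(iii) An arrowhead at X on this edge implies X ∉ An(Y).

(iv) If ⟨A,B,C⟩ is underlined, then B ∈ An(A,C).

(v) If A→B←C is dotted, then B ∉ CD(A,C).

A circle asserts nothing.

## §3 The Discovery Algorithm

### §3.1 The CCD Algorithm

I restate the algorithm of Richardson (1996), keeping his labels. From ¶B onward the algorithm reads p-adjacency from the edges of Ψ, which agrees with §1.2 by Lemma 4. A recorded set does not depend on the order in which the two separated vertices are written.

**¶A** Begin with an edge between every pair, with circles at both ends. For n = 0, 1, …, take each ordered pair X, Y that still has an edge, and test the n-element sets of current neighbours of X other than Y. As soon as one d-separates X and Y, delete the edge and record the set as **Sepset**⟨X,Y⟩.

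**¶B** For each unshielded ⟨A,B,C⟩, underline the triple if B ∈ **Sepset**⟨A,C⟩. Otherwise orient it as A→B←C.

**¶C** Take each triple of distinct vertices A, X, Y such that X and Y are p-adjacent, A is p-adjacent to neither, and X ∉ **Sepset**⟨A,Y⟩. If the edge between X and Y has a circle at X, orient it as Y→X when either

(i) **Sepset**⟨A,Y⟩ ⊊ **Sepset**⟨A,X⟩, or

(ii) **Sepset**⟨A,X⟩ ⊈ **Sepset**⟨A,Y⟩, and A and X are d-connected given **Sepset**⟨A,Y⟩.

**¶D** For each A, fix **Local**(A) as the set of X ≠ A such that X is p-adjacent to A, or Ψ contains X→Y←A for some Y. For m = 1, 2, …, take each ordered unshielded triple A→B←C that is not yet dotted, and test the m-element subsets **T** of **Local**(A) ∖ (**Sepset**⟨A,C⟩ ∪ {B,C}). As soon as **T** ∪ **Sepset**⟨A,C⟩ ∪ {B} d-separates A and C, dot the triple and record this union as **SupSepset**⟨A,B,C⟩.

**¶E** Take each dotted A→B←C and each fourth vertex D such that Ψ contains A→D←C, dotted or not, and an edge between B and D with a circle at D. If D ∈ **SupSepset**⟨A,B,C⟩, replace the circle by a tail. Otherwise orient B→D.

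**¶F** Take each dotted A→B←C and each fourth vertex D, p-adjacent to at most one of A and C, such that Ψ has an edge between B and D with a circle at D. Orient B→D if A and C are d-connected given **SupSepset**⟨A,B,C⟩ ∪ {D}.

The loops in ¶A and ¶D stop when no candidates of the required size remain.

### §3.2 Soundness and Completeness

**Theorem 1 (Soundness)** On a d-separation oracle for a directed graph G, cyclic or acyclic, every run of CCD returns a PAG for G.

**Theorem 2 (d-separation Completeness)** Let CCD, with any fixed order of search, return Ψ₁ and Ψ₂ on oracles for G₁ and G₂. Then Ψ₁ = Ψ₂ if and only if G₁ and G₂ are d-separation equivalent. The "only if" part holds even when the two runs use different orders.

Both theorems are due to Richardson (1996). His proofs use fourteen numbered lemmas and two quoted results: a lemma on concatenating d-connecting paths, and the Cyclic Equivalence Theorem (Richardson 1994, 1997). The latter characterizes equivalence by five conditions, and he shows that a failure of each condition changes the output. Claassen and Mooij (2023), building on that theorem, give it a simpler form and obtain a faster equivalence test. I know of no earlier proof of Theorem 2 that avoids it.

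Here the Cyclic Equivalence Theorem and the analysis of its conditions are both replaced by §4.3, which consists of two lemmas and a shortest path argument.

Several ingredients are borrowed. The moral graph criterion is that of Lauritzen *et al.* (1990); Spirtes (1995) noted that it extends to cyclic graphs. The notion of p-adjacency and the facts in §4.2 are Richardson's, and I only shorten their proofs. For Lemma 2(c) see also Tian, Paz and Pearl (1998). The shortest "valleys" of §4.3 are Richardson's unshielded non-conductors and mutually exclusive conductors, the latter being the u-structures of Claassen and Mooij. Lemmas 7 and 8 have precursors in his Lemma 14 and in Cases 4 and 5 of his completeness proof. What I add is the treatment of the whole boundary of a set of descendants at once, and the direct passage from there to equivalence.

### §3.3 An Example

Richardson leaves the order of search implicit. The following example, which is not used in the proofs, shows that the "if" part of Theorem 2 needs it to be fixed.

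Let G consist of the cycle B→K→R→B, the edges A→B and C→K, and edges from B, C and R into a sixth vertex D. Since B is p-adjacent to every other vertex, neither ¶B nor ¶C can orient B→D. The only dotted triple centred at B is A→B←C, and D is not p-adjacent to A, so ¶E cannot do so either. Depending on the order, ¶D may record {B,K} or {B,R} as **SupSepset**⟨A,B,C⟩. Now A and C are d-connected given {B,K,D} and d-separated given {B,R,D}. So ¶F orients B→D in the first run but not in the second.

## §4 Proofs

### §4.1 Preliminaries

**Lemma 1:** X and Y are d-connected given **S** if and only if M(An(X,Y,**S**)) contains a path between them that avoids **S**.

**Proof:** Put **W** = An(X,Y,**S**). Every vertex on a d-connecting walk is an ancestor of an endpoint or of a collider, and so lies in **W**. The two neighbours of a collider are equal or joined in M(**W**). Omitting the colliders therefore links X to Y in M(**W**) while avoiding **S**.

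Conversely, take such a path in M(**W**), and insert a common child in **W** wherever consecutive vertices have no edge in G. This gives a walk whose non-colliders avoid **S**. A collider K outside An(**S**) is an ancestor of an endpoint, say X, by a directed path avoiding **S**. Use that path in place of the part of the walk between X and K. This reduces the number of colliders, so repetition ends with a d-connecting walk. ∴

**Lemma 2:**

(a) Two p-adjacent vertices are joined in every M(**W**) containing both, so no set d-separates them. One of them is an ancestor of the other.

(b) Let X and Y be distinct vertices of M(**W**) that are not joined. Then they are d-separated by any **S** ⊆ **W** ∖ {X,Y} containing all the neighbours of X in M(**W**).

(c) If **S** d-separates X and Y, and **R** ⊆ **S**, then **S** ∩ An(X,Y,**R**) d-separates them too.

**Proof:** Part (a) follows from the definition and Lemma 1. For (b), every path from X to Y in M(**W**) meets **S**, and M(An(X,Y,**S**)) is a subgraph of M(**W**). For (c), put **W** = An(X,Y,**R**), which also equals An(X,Y,**S** ∩ **W**). A path in M(**W**) avoiding **S** ∩ **W** would be a path in M(An(X,Y,**S**)) avoiding **S**. ∴

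**Definition: Enters**

A *enters* Z if A ∉ De(Z) and A has a child in the component of Z.

**Lemma 3:**

(a) If A is p-adjacent to Z and A ∉ De(Z), then A enters Z.

(b) Suppose A enters Z, X ∈ De(Z), and **S** is disjoint from De(Z) ∪ {A}. Then A and X are d-connected given **S**. If another vertex C ∉ **S** also enters Z, then A and C are d-connected given **S** ∪ {X}.

**Proof:** (a) Either A→Z, or A and Z have a common child in An(A,Z). Such a child is not an ancestor of A, so it is an ancestor of Z and lies in its component.

(b) There is a directed path from A to X, without repeated vertices, which lies in De(Z) after its first vertex. It d-connects A and X given **S**. Together with the corresponding path from C, it forms a walk whose only collider is X and whose other vertices avoid **S** ∪ {X}. ∴

### §4.2 Proof of Theorem 1

A run on G is also a run on every member of **Equiv**(G). It therefore suffices to check that conditions (i)–(v) hold in G. By Lemma 2(a), a true arrowhead justifies a tail at the other end of its edge, so those tails need no separate argument.

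**Section ¶A**

**Lemma 4:** The edges left by ¶A are exactly the p-adjacent pairs. For every other pair, **Sepset**⟨X,Y⟩ is contained in An(X,Y), and no proper subset of it d-separates X and Y.

**Proof:** By Lemma 2(a), p-adjacent pairs keep their edges. Let X and Y be any other pair, named so that X ∈ An(Y) implies Y ∈ An(X). Then each child of X in An(X,Y) is an ancestor of X. Hence all the neighbours of X in M(An(X,Y)) are p-adjacent to X. The set of these neighbours remains available throughout ¶A, and it d-separates X and Y by Lemma 2(b). So the edge is deleted.

Neighbourhoods in Ψ only shrink, so every proper subset of the recorded set was tested and rejected in an earlier round. The containment now follows from Lemma 2(c) with **R** = ∅. ∴

**Sections ¶B and ¶C**

**Lemma 5:** Let A, X, Y be distinct vertices outside **S**, with X and Y p-adjacent. If, given **S**, A is d-connected to X but d-separated from Y, then X ∉ An(Y).

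**Proof:** Otherwise M(An(A,X,**S**)) is a subgraph of M(An(A,Y,**S**)). The latter then contains a path from A to X avoiding **S**, and it joins X to Y. This contradicts Lemma 1. ∴

Let ⟨A,B,C⟩ be unshielded. If B ∈ **Sepset**⟨A,C⟩, then B ∈ An(A,C) by Lemma 4. If not, Lemma 5 applied to A, B, C and to C, B, A gives B ∉ An(A,C). Thus ¶B is correct, and it orients A→B←C exactly when B ∉ An(A,C).

In both clauses of ¶C, A and X are d-connected given **Sepset**⟨A,Y⟩. In clause (i) this follows from the minimality of **Sepset**⟨A,X⟩. So ¶C is correct by Lemma 5.

**Section ¶D**

**Lemma 6:** An unshielded triple A→B←C is dotted by ¶D if and only if B ∉ CD(A,C). In that case **SupSepset**⟨A,B,C⟩ ⊆ An(A,B,C).

**Proof:** Put **W** = An(A,B,C) and **R** = **Sepset**⟨A,C⟩ ∪ {B}, so that An(A,C,**R**) = **W**. If B ∈ CD(A,C), then A and C are joined in M(**W**), so no set containing B d-separates them.

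Suppose B ∉ CD(A,C). Since A and C are not p-adjacent, they are then not joined in M(**W**). Since B ∉ An(A,C), both enter B, and **Sepset**⟨A,C⟩ is disjoint from De(B). By Lemma 3(b), **R** does not d-separate them.

Let **N** be the set of neighbours of A in M(**W**). If X ∈ **N** is not p-adjacent to A, then X and A have a common child Y ∉ An(X,A), and ¶B has oriented X→Y←A. Hence **N** ⊆ **Local**(A). By Lemma 2(b), **N** ∪ **R** d-separates A and C. Thus **N** ∖ **R** is a nonempty, successful candidate, and the triple gets dotted.

Finally, let **T** ∪ **R** be the set actually recorded. By Lemma 2(c), (**T** ∩ **W**) ∪ **R** also d-separates A and C, and so **T** ∩ **W** is nonempty. Smaller candidates are tested first, so **T** ∩ **W** = **T**. ∴

**Sections ¶E and ¶F**

Put **S** = **SupSepset**⟨A,B,C⟩ and **W** = An(A,B,C). By Lemma 6, An(A,C,**S**) = **W**, so **S** meets every path from A to C in M(**W**).

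In ¶E we have D ∉ An(A,C). If D ∈ **S**, then D ∈ **W** and hence D ∈ An(B). If D ∉ **S**, then D ∉ **W**, since otherwise A, D, C would be a path in M(**W**) avoiding **S**. Both orientations are therefore correct.

In ¶F, if D were an ancestor of B, adding it to **S** would leave **W** unchanged, and A and C would remain d-separated. So ¶F is correct, and Theorem 1 is proved. ∴

Since every mark placed is true, no tail or arrowhead is ever changed. For use below, I record what the output says about an unshielded triple ⟨A,B,C⟩:

> (∗) Ψ contains A→B←C exactly when B ∉ An(A,C). In that case the triple is dotted exactly when B ∉ CD(A,C).

### §4.3 Proof of Theorem 2: d-separation Completeness

The first lemma describes the boundary of a set of descendants.

**Lemma 7:** Let Ψ be an output of CCD for G. Let A and C be distinct vertices that are not p-adjacent and that both enter Z. Suppose X ∈ De(Z) and Y ∉ De(Z) are p-adjacent. Then either

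(a) the edge between X and Y in Ψ has an arrowhead at X, or

(b) Y is p-adjacent to both A and C, and Y ∈ An(A,C) ∪ CD(A,C).

**Proof:** None of A, C, Y is a descendant of Z, so

De(Z) ∩ An(A,C,Y) = ∅.  (1)

In particular X ∉ An(Y), so the edge never has a tail at X. Assuming that (b) fails, it suffices to find a rule that would replace a circle at X by an arrowhead.

**Case 1:** Y is p-adjacent to at most one of A and C.

One of the two, say A, is distinct from Y and not p-adjacent to it. (If Y is A or C, take the other.) If A is p-adjacent to X, then ¶B orients A→X←Y, by (1). Otherwise, note that **Sepset**⟨A,Y⟩ is disjoint from De(Z), by (1) and Lemma 4. By Lemma 3(b), A and X are d-connected given this set and given each of its subsets. Hence **Sepset**⟨A,X⟩ is not one of those subsets, and ¶C applies.

**Case 2:** Y is p-adjacent to both A and C.

Since (b) fails, A→Y←C is dotted. By (1) and Lemma 6, **S** = **SupSepset**⟨A,Y,C⟩ is disjoint from De(Z). If X is p-adjacent to both A and C, then ¶B has oriented A→X←C, and ¶E applies with X ∉ **S**. Otherwise ¶F applies, since A and C are d-connected given **S** ∪ {X} by Lemma 3(b). ∴

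Now suppose that runs on G₁ and G₂ have the same output Ψ. The two graphs have the same p-adjacencies, every mark of Ψ is true in both, and (∗) holds for both. Subscripts will indicate the graph in which a set or moral graph is formed.

**Lemma 8:** Let G₁ and G₂ have the same output Ψ. Let A and C be distinct and not p-adjacent, and suppose that both enter Z in both graphs. Then

De₁(Z) ⊆ De₂(Z) ∪ CD₂(A,C).

**Proof:** Otherwise some directed path from Z in G₁ has an edge X→Y with X in the right-hand side and Y outside it. Thus X ∈ De₂(Z′) and Y ∉ De₂(Z′), where Z′ is either Z or a common child of A and C in G₂. In either case A and C enter Z′ in G₂, because a common child of vertices that are not p-adjacent is an ancestor of neither.

Apply Lemma 7 to G₂ and Z′. Alternative (a) is impossible, since X is a parent of Y in G₁. So ⟨A,Y,C⟩ is unshielded and, as Y ∉ CD₂(A,C), we have Y ∈ An₂(A,C). By (∗), also Y ∈ An₁(A,C). But Y ∈ De₁(Z), so A or C is a descendant of Z in G₁, although both enter Z. ∴

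**Proof of Theorem 2:** Equivalent graphs have the same oracle, so with a fixed order of search they give the same output.

Conversely, let G₁ and G₂ have the same output Ψ. By symmetry it suffices to derive a contradiction from the supposition that **S** d-separates P and Q in G₂ but not in G₁. Put

**W** = An₂(P,Q,**S**),  **W**′ = An₁(**W**).

By Lemma 1 for G₂, **W** ∖ **S** splits into two parts, containing P and Q respectively, with no edge of M₂(**W**) between them. By Lemma 1 for G₁, M₁(**W**′) contains a path from one part to the other that avoids **S**. Let V₀, …, Vₙ be a shortest such path. Then:

- its interior vertices lie outside **W**;
- its endpoints are not joined in M₂(**W**);
- no two non-consecutive vertices on it are p-adjacent, by Lemma 2(a).

**Claim:** There are distinct vertices A and C on the path, not p-adjacent, and a vertex Z ∈ **W**′, such that A and C enter Z in both graphs, and either Z ∈ CD₂(A,C) or Z ∉ **W**.

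**Case 1:** Some consecutive vertices A and C are not p-adjacent.

Being joined in M₁(**W**′), they have a common child Z ∈ **W**′ in G₁, and Z ∉ An₁(A,C). By (∗) for G₁, Ψ contains A→Z←C, undotted. By (∗) for G₂, Z ∉ An₂(A,C) and Z ∈ CD₂(A,C). By Lemma 3(a), A and C enter Z in both graphs.

**Case 2:** All consecutive vertices are p-adjacent.

The endpoints are not p-adjacent, by Lemma 2(a), so n ≥ 2. Call a subpath Vᵢ, …, Vⱼ with j ≥ i+2 a *valley* in Gₖ if

Vᵢ ∉ Deₖ(Vᵢ₊₁) and Vⱼ ∉ Deₖ(Vⱼ₋₁).

The whole path is a valley in G₂, since its endpoints lie in the G₂-ancestral set **W** and its interior lies outside. Choose a shortest subpath Vᵢ, …, Vⱼ that is a valley in at least one of the two graphs. Put A = Vᵢ, C = Vⱼ and Z = Vᵢ₊₁. Then A and C are not p-adjacent, and Z ∈ **W**′ ∖ **W**.

Consider either graph in which this subpath is a valley. Any two consecutive interior vertices are ancestors of each other there. For if Vₜ ∉ An(Vₜ₊₁), then Vᵢ, …, Vₜ₊₁ is a shorter valley, and if Vₜ₊₁ ∉ An(Vₜ), then Vₜ, …, Vⱼ is one. So the interior lies in the component of Z, and by Lemma 3(a) both A and C enter Z in that graph.

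Apply Lemma 7 in that graph, with (X,Y) = (Vᵢ₊₁,A) and with (X,Y) = (Vⱼ₋₁,C). Alternative (b) fails because A and C are not p-adjacent. So these two edges of Ψ have arrowheads at Vᵢ₊₁ and Vⱼ₋₁ respectively. Arrowheads are true in both graphs, so the subpath is a valley in both, and the preceding paragraph applies to both. This proves the claim.

Since Z ∈ **W**′, some T ∈ **W** lies in De₁(Z). By Lemma 8, T ∈ De₂(Z) or T ∈ CD₂(A,C). In the first case Z ∈ **W**, so the claim gives Z ∈ CD₂(A,C). Hence T ∈ CD₂(A,C) in either case.

As **W** is ancestral in G₂ and contains T, it contains A, C and a common child of theirs in G₂. Thus A and C are the two endpoints of the path, and they are joined in M₂(**W**). This is a contradiction. ∴
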